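# The Cost of Extreme Probabilities in Sparsified Logistic Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many edges a surrogate graph needs to reproduce a Laplacian-regularized logistic fit on $n$ nodes, to root mean squared error $\epsilon$ in the log odds, when the fitted probabilities lie in $[\delta,1-\delta]$. The known stability bound for spectral sparsifiers loses a factor $1/\delta$. We show that spectral similarity alone cannot avoid this loss, up to logarithmic factors. Effective resistance sampling does much better: for any fixed data and tuning parameter, $O(n\log n+n\log(1/\delta)/\epsilon^2)$ edges suffice with probability 0.9, and the same holds for Poisson smoothing. We then prove that some weighted graphs require $\Omega(n\log(1/\delta)/\epsilon^2)$ edges in every logistic surrogate built without seeing the data. The lower bound holds for $\epsilon,\delta$ below absolute constants and $\log(1/\delta)/\epsilon^2\le n^\alpha$, for any fixed $\alpha<1$. In this range, the two bounds match up to the additive term $n\log n$.

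## 1 INTRODUCTION

This paper concerns the limits of graph sparsification in logistic and Poisson smoothing. Let $G$ be an undirected graph with $n\ge2$ nodes, positive edge weights $w_e$, and Laplacian $L=\sum_e w_e\chi_e\chi_e^T$. Here $\chi_e$ is the difference of the standard basis vectors at the two ends of $e$. Given data $y$ and $\lambda>0$, define

$$\hat\beta=\operatorname*{argmin}_{\beta\in\mathbb R^n}\ f(\beta)+\lambda\beta^TL\beta, \tag{1}$$

where $f$ is the logistic or the Poisson loss,

$$f(\beta)=\sum_i\big[\log(1+e^{\beta_i})-y_i\beta_i\big]\quad\text{or}\quad f(\beta)=\sum_i\big[e^{\beta_i}-y_i\beta_i\big].$$

We allow $y\in[0,1]^n$ in the first case and $y\in[0,\infty)^n$ in the second. A solution exists, and is unique, when the average of $y$ on each connected component lies in $(0,1)$, respectively $(0,\infty)$. We assume this for $G$ throughout. The fitted probabilities in the logistic case are $\pi(\hat\beta_i)$, where $\pi(b)=1/(1+e^{-b})$.

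### 1.1 Sparsification With Extreme Probabilities

Sadhanala, Wang and Tibshirani [12] proposed replacing $G$ by a sparse graph $\tilde G$ on the same nodes, with Laplacian $\tilde L$, and computing

$$\hat\theta=\operatorname*{argmin}_{\theta\in\mathbb R^n}\ f(\theta)+\lambda'\theta^T\tilde L\theta. \tag{2}$$

Their Theorem 2 bounds $\|\hat\theta-\hat\beta\|_2^2$ for the logistic loss when $\tilde G$ is a spectral sparsifier and

$$\delta\le\pi(\hat\beta_i)\le1-\delta,\qquad i=1,\dots,n. \tag{3}$$

The bound exceeds its Gaussian counterpart by a factor of order $1/\delta$, and it requires a box constraint in (2). This is restrictive for rare events. The fitted probabilities have the same average as $y$, so $\delta$ is at most the observed event rate. We determine how far this dependence on $\delta$ can be improved.

### 1.2 An Illustrative Example

A heuristic calculation suggests the answer. Let $\ell=\log(1/\delta)$. Take a dense graph with a fraction $1/\ell$ of positive labels, and let $\lambda$ be small enough that the fitted log odds are near $\pm\ell$. At a node with label 0,

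$$\pi(\hat\beta_i)=2\lambda\sum_jw_{ij}(\hat\beta_j-\hat\beta_i).$$

Edges to positive labels form only a $1/\ell$ share of the edges. Each carries a difference of about $2\ell$, however, so together they matter as much as a unit difference on all the other edges.

If we sample $\rho$ edges per node, about $\rho/\ell$ of these important edges survive. The fitted probability then has relative error about $\sqrt{\ell/\rho}$, which is an additive error in the log odds. Our theorems show that this is the worst case over all graphs once $\rho\gtrsim\ell+\log n$, and that no other data-independent construction does better in general.

### 1.3 Summary of Results

- Spectral accuracy $\eta$ gives mean squared error $O(\eta^2/\delta)$ under the box constraint. For $\eta\le\sqrt\delta$, an explicit example attains this up to a factor $\log^2(1/\delta)$ (Section 2).
- For fixed $y$ and $\lambda$, effective resistance sampling with about $\rho n$ edges gives mean squared error $O(\log(1/\delta)/\rho)$ in probability, provided $\rho\gtrsim\log(n/\delta)$. This holds on every graph, with no constraint in (2) (Section 3).
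- In the parameter range given in the abstract, every data-independent logistic surrogate needs $\Omega(n\log(1/\delta)/\epsilon^2)$ edges in the worst case. The surrogate may use new edges, arbitrary positive weights, and the best $\lambda'$ in hindsight (Section 4).

Proofs are in the supplement that follows the references. The letters $c,C$ denote positive absolute constants that may change between uses.

## 2 SPECTRAL SPARSIFICATION

### 2.1 Review: Sparsifiers and Stability

Laplacians $L,\tilde L$ are $(1+\eta)$ *spectrally similar* if $L/(1+\eta)\preceq\tilde L\preceq(1+\eta)L$. Sampling by effective resistance achieves this with $O(n\log n/\eta^2)$ edges [14], and a deterministic construction achieves it with $O(n/\eta^2)$ edges [3].

After [12], Calandriello et al. [5] studied ridge spectral sparsifiers for learning with quadratic losses. Wang and Lopes [16] developed empirical estimates of sparsification error. Coresets for logistic regression [11] subsample the loss, whereas here the penalty is subsampled. We know of no improvement to the dependence on $\delta$ in [12].

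Lower bounds of order $n/\eta^2$ edges are known for preserving cuts and quadratic forms [1, 6]. Our lower bound follows their strategy of counting the graphs that a sparse description can distinguish. The additional factor $\log(1/\delta)$ comes from the logistic link.

### 2.2 The Limits of Spectral Similarity

A standard convexity argument gives the following form of the bound in [12].

**Proposition 1.** *Assume the logistic loss and (3). Let $L,\tilde L$ be $(1+\eta)$ spectrally similar, with $\eta\le1$. If $\hat\theta$ solves (2) with $\lambda'=\lambda$, under the constraints $\delta/2\le\pi(\theta_i)\le1-\delta/2$, then*

$$\|\hat\theta-\hat\beta\|_2^2/n\le2\eta^2/\delta.$$

Together with [3], this gives error $\epsilon$ using $O(n/(\delta\epsilon^2))$ edges. Spectral similarity cannot give much more.

**Theorem 1.** *Let $\delta=1/(2k)$ for an integer $k\ge15$, and let $0<\eta\le\sqrt\delta$. There are $(1+\eta)$ spectrally similar graphs $G,\tilde G$ and binary data $y$ for which the logistic solutions, with $\lambda=\lambda'=1/2$, satisfy (3) and*

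$$\frac{\|\hat\theta-\hat\beta\|_2^2}{n}\ge\frac{c\,\eta^2}{\delta\log^2(1/\delta)}.$$

*The constraints in Proposition 1 are inactive in this example.*

**Remark 1.** The graph is a clique with many leaves attached weakly to one node. A small spectral change can move the fit at that node substantially. The leaves have extreme probabilities, so their losses have little curvature and they all move with it. Disjoint copies give examples with arbitrarily large $n$.

## 3 EFFECTIVE RESISTANCE SAMPLING

Let $R_e=\chi_e^TL^+\chi_e$ be the effective resistance of $e$. We use the independent-coin form of the sampler of [14]. Given $\rho>0$, keep each edge independently with probability $p_e=\min\{1,\rho w_eR_e\}$, and give it weight $w_e/p_e$. Since $\sum_ew_eR_e\le n-1$, the expected number of edges is at most $\rho n$.

**Theorem 2.** *Fix $G$, $y$ and $\lambda$, and consider the logistic loss. Sample $\tilde G$ as above with $\rho\ge C(\log n+\|\hat\beta\|_\infty)$, and set $\lambda'=\lambda$. There is an event $\mathcal E$, of probability at least $1-n^{-10}$, on which $\hat\theta$ exists, such that*

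$$\mathbb E\Big[\|\hat\theta-\hat\beta\|_2^2\,1_{\mathcal E}\Big]\le C\,\frac{n+\|\hat\beta\|_1}{\rho}.$$

*For the Poisson loss, the same holds with $\hat\beta$ replaced by $\hat\beta-\log(\max_iy_i)\mathbf 1$ in the $\ell_\infty$ and $\ell_1$ norms.*

Under (3), $\|\hat\beta\|_\infty\le\log(1/\delta)$. Markov's inequality then gives the following.

**Corollary 1.** *Let $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$. Fix $G,y,\lambda$ satisfying (3), or, for the Poisson loss, satisfying $\min_ie^{\hat\beta_i}\ge\delta\max_iy_i$. Take $\rho=C(\log n+\log(1/\delta)/\epsilon^2)$. With probability at least 0.9, $\tilde G$ has*

$$O\big(n\log n+n\log(1/\delta)/\epsilon^2\big)$$

*edges, and $\|\hat\theta-\hat\beta\|_2^2/n\le\epsilon^2$.*

**Remark 2.** The guarantee holds for each fixed pair $(y,\lambda)$, and thus for data independent of the sampler. It is not asserted for all $y$ simultaneously, as Proposition 1 is.

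**Remark 3.** The proof does not use the smallest curvature of the loss as a strong convexity constant. Errors propagate through a Markov kernel that is reversible with respect to the curvatures. Transitions into regions of much smaller curvature are therefore exponentially rare on average (Lemma 3).

Several of the tools have precedents. We remove edges gradually and follow a martingale, in the spirit of [9, 10]. We control Taylor remainders by the self-concordance property used in [2]. We bound the gradient of a Green's function by an entropy, which is related to the arguments of [4] and to flow localization [13].

## 4 A LOWER BOUND FOR ALL SPARSIFIERS

**Theorem 3.** *There are absolute constants $c,\epsilon_0>0$ with the following property. Fix $\alpha\in(0,1)$, and let $n$ be sufficiently large in terms of $\alpha$. Suppose that*

$$0<\epsilon\le\epsilon_0,\qquad0<\delta\le1/25,\qquad\log(1/\delta)/\epsilon^2\le n^\alpha.$$

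*Then there are a weighted graph $G$ with $n'\in[n/2,n]$ nodes and a distribution on binary data $y$ such that, for the logistic loss and $\lambda=1/2$:*

*(a) condition (3) holds for every $y$ in the support;*

*(b) every weighted graph $\tilde G$ on the same nodes, with at most $c(1-\alpha)\,n\log(1/\delta)/\epsilon^2$ edges, satisfies*

$$\mathbb P_y\Big(\text{for some }\lambda'\ge0,\ \hat\theta\text{ exists and }\|\hat\theta-\hat\beta\|_2^2/n'\le\epsilon^2\Big)<1/n.$$

**Remark 4.** By averaging, (b) also covers random graphs $\tilde G$ that are independent of $y$. Corollary 1 is thus optimal for logistic smoothing, up to a factor depending only on $\alpha$, whenever Theorem 3 applies and $\log(1/\delta)/\epsilon^2\ge\log n$.

**Remark 5.** The theorem separates logistic from Gaussian smoothing. For squared loss and $y\in[0,1]^n$, one graph with $O(n/\epsilon^2)$ edges gives error $\epsilon$ for all $y$ and $\lambda$ (Section B). For logistic loss at a fixed small $\epsilon$, probabilities as small as $1/n$ force $\Omega(n\log n)$ edges. With no restriction on $\delta$, no bound of the form $O(n^{2-c})$ is possible.

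**Remark 6.** The extra cost is specific to the log odds, that is, to relative accuracy for small probabilities. Additive accuracy for the probabilities requires no dependence on $\delta$ (Section B). Also, our hard instance is lightly regularized. It limits guarantees that hold for all $\lambda$, such as those of [12], and makes no claim about the risk-minimizing $\lambda$.

## 5 DISCUSSION

For data-independent surrogates, the cost of extreme probabilities is a factor $\log(1/\delta)$ in the number of edges. Effective resistance sampling attains this rate up to an additive $n\log n$, although its spectral guarantee cannot certify it. We leave open whether another construction removes the additive term, and whether the rate is attainable for all $y$ simultaneously. We have not proved a matching lower bound for the Poisson loss.

# Supplementary Material

## A PRELIMINARIES

Functions of vectors, and inequalities between vectors, are entrywise. We write $\beta$ for $\hat\beta$ and absorb $2\lambda$ into the weights, which does not change the sampling probabilities. The solution $\theta$ for a Laplacian $L'$ is then characterized by

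$$\mu(\theta)-y+L'\theta=0, \tag{4}$$

where $\mu=\pi$ or $\mu=\exp$.

In the Poisson case, divide $y$ and the weights by $\max_iy_i$. This shifts all solutions by $-\log\max_iy_i$, and gives $y\in[0,1]^n$. Evaluating (4) at a largest coordinate shows that $\theta\le0$.

For $y_i\in[0,1]$ and all $b$ (all $b\le0$ in the Poisson case), direct calculation gives

$$\tfrac14e^{-|b|}\le\mu'(b)\le e^{-|b|},\qquad|\mu''(b)|\le\mu'(b),\qquad b\,(y_i-\mu(b))\le2|b|\mu'(b). \tag{5}$$

The *secant matrix* of $\theta,\theta'$ is the positive diagonal matrix $\bar W$ whose $i$th entry is the average of $\mu'$ between $\theta_i$ and $\theta_i'$. It satisfies $\mu(\theta)-\mu(\theta')=\bar W(\theta-\theta')$.

**Lemma 1.** *Let $L'$ be a Laplacian with weights $w'$, and let $W$ be a positive diagonal matrix. Put $\Gamma=(W+L')^{-1}$ and $P=\Gamma W$.*

*(a) The entries of $\Gamma$ are nonnegative, and positive if the graph is connected. The matrix $P$ is stochastic, and $W_xP_{xz}=W_zP_{zx}$.*

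*(b) For every pair of nodes $e$, we have $\|\Gamma\chi_e\|_\infty\le\chi_e^T\Gamma\chi_e\le R_e'\le1/w_e'$, where $R'_e$ is the effective resistance for $L'$ (possibly infinite).*

*Proof.* The matrix $W+L'$ is symmetric and strictly diagonally dominant, with nonpositive off-diagonal entries. Together with $(W+L')\mathbf 1=W\mathbf 1$, this gives (a).

For (b), let $\chi_e$ equal $+1$ at $u$ and $-1$ at $v$, and put $\phi=\Gamma\chi_e$. Since $\sum_xW_x\phi_x=0$, we have $\max\phi>0>\min\phi$. At a maximizer, $(W+L')\phi$ is positive, so the maximizer is $u$. Likewise the minimizer is $v$. Thus $\|\phi\|_\infty\le\phi_u-\phi_v=\chi_e^T\Gamma\chi_e$. The remaining inequalities follow from $W+L'\succeq L'\succeq w'_e\chi_e\chi_e^T$. ∎

## B PROOFS FOR SECTION 2

### B.1 Proof of Proposition 1

Put $\Delta=\hat\theta-\beta$ and $\|x\|_L^2=x^TLx$. Since $\beta$ is feasible, optimality gives $\langle\pi(\hat\theta)-y+\tilde L\hat\theta,\Delta\rangle\le0$. Subtracting (4) for $\beta$,

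$$\langle\pi(\hat\theta)-\pi(\beta),\Delta\rangle\le\Delta^T(L-\tilde L)\beta-\Delta^T\tilde L\Delta\le\eta\|\Delta\|_L\|\beta\|_L-\tfrac12\|\Delta\|_L^2\le\tfrac12\eta^2\|\beta\|_L^2.$$

By (4) and (5), $\|\beta\|_L^2\le\sum_i2|\beta_i|e^{-|\beta_i|}\le n$. On the constraint set $\pi'\ge\delta/4$, and the result follows. ∎

The displayed inequality also holds for the unconstrained solution. As $\pi'\le1/4$, it gives $\|\pi(\hat\theta)-\pi(\beta)\|_2^2\le\eta^2n/8$. For squared loss, the same argument with the identity in place of $\pi$ gives $\|\Delta\|_2^2\le\frac12\eta^2\langle\beta,y-\beta\rangle\le\eta^2\|y\|_2^2/8$. These are the bounds used in Remarks 5 and 6.

### B.2 Proof of Theorem 1

**The graphs.** Put $\ell=\log(2k-1)$, so that $\pi(-\ell)=\delta$. Take a clique with edge weights $1/k$, on a node $u$ and $2k$ *core* nodes. Give $u$ label 0. Half of the core nodes have label 1 and sign $\sigma_j=1$, and the others have label 0 and sign $\sigma_j=-1$. Attach $k$ leaves with label 1 to $u$, using edges of weight $\delta/\ell$. This is $G$, and $n=3k+1$.

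Substitution in (4) shows that $\beta$ equals $0$ at $u$, $\ell$ at the leaves, and $\sigma_jb$ at core node $j$. Here $b\in[1/8,1/4]$ solves $\pi(-b)=(2+1/k)b$. In particular, (3) holds.

Let $\tau=\eta/(4\sqrt\delta)\le1/4$. Obtain $\tilde G$ by multiplying the weight of the edge from $u$ to core node $j$ by $1+\tau\sigma_j$.

**Similarity.** Shift a vector $x$ to have mean zero on the clique, and let $s$ be its squared norm there. Then $x^TLx\ge(2k+1)s/k$, while

$$|x^T(\tilde L-L)x|=\frac\tau k\Big|\sum_j\sigma_jx_j^2-2x_u\sum_j\sigma_jx_j\Big|\le\frac\tau k(1+\sqrt{2k})\,s.$$

The ratio is at most $2\tau\sqrt\delta=\eta/2$, which implies $(1+\eta)$ similarity.

**The error.** Let $\hat\theta$ be the unconstrained solution and $\Delta=\hat\theta-\beta$. Let $\bar W$ be their secant matrix, and put $\Gamma=(\bar W+\tilde L)^{-1}$. Orient $\chi_{uj}$ to be $+1$ at $u$. Then

$$\Delta=\Gamma(L-\tilde L)\beta=\frac{\tau b}{k}\sum_j\Gamma\chi_{uj}.$$

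Resistances within the clique are at most 1 in $G$, and hence at most 2 in $\tilde G$. Lemma 1 gives $\|\Delta\|_\infty\le4\tau b\le1/4$, so the constraints are inactive.

It also follows that $\bar W_j\ge\pi'(1/2)\ge1/5$ at core nodes, so $\sum_j\Gamma_{uj}\le5$ by Lemma 1(a). Moreover, $\Gamma_{uu}\ge1/(\bar W+\tilde L)_{uu}\ge1/3$. Hence

$$\Delta_u\ge\tau b\,(2/3-5/k)\ge\tau/24.$$

At a leaf $i$, we have $(\bar W_i+\delta/\ell)\Delta_i=(\delta/\ell)\Delta_u$. Thus $\Delta_i>0$, which gives $\bar W_i\le\delta$ and $\Delta_i\ge\tau/(24(1+\ell))$. At least a quarter of the nodes are leaves, and the theorem follows. ∎

## C PROOF OF THEOREM 2

Both the problem and the sampler decompose over components. We prove the error bound for connected $G$ with failure probability $3ne^{-\rho/32}$. Summing over components gives the general case, and the total failure probability is at most $n^{-10}$ when $C$ is large.

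Put $B=\|\beta\|_\infty$ and $K=B+\log n\ge\log2$. In Lemmas 2–4, $L'$ is any Laplacian with $L'\succeq L/2$. Its weights are $w'$, and its solution is $\theta$, which exists by connectivity. We set

$$W=\operatorname{diag}(\mu'(\theta)),\qquad\Gamma=(W+L')^{-1},\qquad P=\Gamma W,\qquad a=\mathbf 1+|\theta|.$$

### C.1 A Uniform Bound

**Lemma 2.** *We have $\|a\|_\infty\le CK$.*

*Proof.* Let $\delta_0=e^{-B}/2$, a lower bound on every $\mu(\beta_i)$. Order the nodes so that $\theta_1\le\dots\le\theta_n$. Suppose that $e^{\theta_j}\le\delta_0/2$, and let $S=\{1,\dots,j\}$. Summing (4) over $S$ gives

$$0\le\sum_{u\in S,\,v\notin S}w'_{uv}(\theta_v-\theta_u)\le je^{\theta_j}-\sum_{u\in S}y_u. \tag{6}$$

In particular, $\sum_{u\in S}y_u\le j\delta_0/2$. The same summation for $\beta$ yields

$$j\delta_0/2\le2B\sum_{u\in S,\,v\notin S}w_{uv}.$$

So $j<n$, and the cut has weight at least $j\delta_0/(8B)$ for $L'$. By (6), $\theta_{j+1}-\theta_j\le8Be^{\theta_j}/\delta_0$.

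Put $b_*=\log\big(\delta_0/(8(B+1)n)\big)$. We have shown that $\theta_j\le b_*$ implies both $j<n$ and $\theta_{j+1}\le\theta_j+1/n$. If $\theta_1\le b_*-1$, induction gives $\theta_n\le b_*$, a contradiction. Thus $\theta_1\ge-CK$.

The upper bound follows from $\theta\le0$ in the Poisson case, and from the symmetry $(\theta,y)\mapsto(-\theta,\mathbf 1-y)$ in the logistic case. ∎

### C.2 Energy Bounds

For each node $x$, define

$$Q_x=\sum_{e=\{u,v\}}w_e'(\Gamma_{xu}+\Gamma_{xv})(\theta_u-\theta_v)^2,\qquad J_x=\sum_{e=\{u,v\}}w'_e\frac{(\Gamma_{xu}-\Gamma_{xv})^2}{\Gamma_{xu}+\Gamma_{xv}}.$$

The quantity $Q_x$ will control the sampling variance at $x$. The next lemma shows that, on average, it grows only linearly with $|\theta|$.

**Lemma 3.** *(a) For $p\in\{1,2\}$ and every integer $j\ge0$, $\|P^jQ\|_p\le C(j+1)\|a\|_p$.*

*(b) For every $x$, $J_x\le CK$.*

*Proof.* (a) We have the identity

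$$\sum_vw'_{uv}(\theta_u-\theta_v)^2=2\theta_u(L'\theta)_u-(L'\theta^2)_u.$$

Apply $\Gamma$, and use (4), (5) and $\Gamma L'=I-P$. This gives $Q\le4P|\theta|+P\theta^2-\theta^2$. Since $Q\ge0$, telescoping yields

$$0\le P^jQ\le\sum_{i=0}^jP^iQ\le4\sum_{i=1}^{j+1}P^i|\theta|+P^{j+1}\theta^2-\theta^2. \tag{7}$$

Let $M$ be any power of $P$. Put $Z_{xz}=(|\theta_z|-|\theta_x|)_+$ and $T_x=\sum_zM_{xz}a_zZ_{xz}$. Then

$$M|\theta|\le|\theta|+T,\qquad M\theta^2-\theta^2\le2T.$$

When $Z_{xz}>0$, reversibility and (5) give $M_{xz}=M_{zx}W_z/W_x\le4e^{-Z_{xz}}M_{zx}$. By Jensen's inequality and the bound $s^pe^{-s}\le1$,

$$\|T\|_p^p\le\sum_{x,z}M_{xz}a_z^pZ_{xz}^p\le4\sum_za_z^p\sum_xM_{zx}=4\|a\|_p^p.$$

Substituting these bounds in (7) proves (a).

(b) Let $\gamma$ be column $x$ of $\Gamma$. For $s,t>0$, we have $(s-t)^2/(s+t)\le(s-t)(\log s-\log t)$. Therefore

$$J_x\le\langle\log\gamma,L'\gamma\rangle=\log\Gamma_{xx}-\sum_zP_{xz}\log\Gamma_{xz}.$$

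Now $\Gamma_{xx}\le1/W_x\le4e^{|\theta_x|}$ and $\Gamma_{xz}\ge P_{xz}$. The entropy of a row of $P$ is at most $\log n$. Hence $J_x\le|\theta_x|+\log(4n)$, and Lemma 2 completes the proof. ∎

### C.3 Deleting Light Edges

**Lemma 4.** *Let $0<t\le c/K$, and let $\mathcal A$ be a set of edges with $w'_e=t/R_e$. For $e\in\mathcal A$, deleting $e$ leaves a Laplacian that dominates $L/4$. Let $\theta+d^e$ be its solution, and put $g^e=w'_e(\chi_e^T\theta)\Gamma\chi_e$. Then*

$$\sum_{e\in\mathcal A}\|d^e\|_2^2\le Ct\|a\|_1,\qquad\Big\|\sum_{e\in\mathcal A}(d^e-g^e)\Big\|_2^2\le Ct^2K\|a\|_1.$$

*Proof.* We may assume $t\le1/4$. Since $w'_e\chi_e\chi_e^T\preceq tL$, the new Laplacian satisfies $L''\succeq L/4$. With the secant matrix $\bar W$ of the two solutions,

$$d^e=w'_e(\chi_e^T\theta)(\bar W+L'')^{-1}\chi_e.$$

By Lemma 1, both $\|d^e\|_\infty$ and $|\chi_e^Td^e|$ are at most $4t|\chi_e^T\theta|$. Lemma 2 then gives $\|d^e\|_\infty\le1/2$, if $c$ is small enough.

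Next expand around $\theta$:

$$(W+L')d^e=w'_e\big(\chi_e^T(\theta+d^e)\big)\chi_e-r^e,\qquad r^e=\mu(\theta+d^e)-\mu(\theta)-Wd^e.$$

By (5), $|r^e|\le\frac12e^{1/2}W(d^e)^2\le W(d^e)^2$. Applying $\Gamma$,

$$|d^e-g^e|\le4t|g^e|+P(d^e)^2. \tag{8}$$

As $P(d^e)^2\le1/4$, this implies $(d^e)^2\le8(g^e)^2+\frac12P(d^e)^2$. Iterating,

$$(d^e)^2\le8\sum_{j\ge0}2^{-j}P^j(g^e)^2.$$

For $e=\{u,v\}$, Lemma 1 gives both $w'_e|(\Gamma\chi_e)_x|\le2t$ and $|(\Gamma\chi_e)_x|\le\Gamma_{xu}+\Gamma_{xv}$. Hence $\sum_{e\in\mathcal A}(g^e)^2\le2tQ$. By Lemma 3(a), the vector $Y=\sum_{e\in\mathcal A}(d^e)^2$ satisfies

$$\|Y\|_1\le Ct\|a\|_1,\qquad\|PY\|_2\le Ct\|a\|_2.$$

This proves the first claim.

For the second, Cauchy–Schwarz and Lemma 3(b) give $\sum_{e\in\mathcal A}|g^e_x|\le\sqrt{Q_xJ_x}\le\sqrt{CKQ_x}$. Summing (8) over $e$,

$$\Big\|\sum_{e\in\mathcal A}(d^e-g^e)\Big\|_2^2\le Ct^2K\|Q\|_1+Ct^2\|a\|_2^2\le Ct^2K\|a\|_1,$$

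where the last step uses Lemmas 2 and 3(a). ∎

### C.4 From $G$ to $\tilde G$

**The process.** Let $U_e$ be independent and uniform on $(0,1)$. For $0<t\le1/\rho$, put

$$p_e(t)=\min\{1,w_eR_e/t\},\qquad w_e(t)=w_e\,1\{U_e<p_e(t)\}/p_e(t).$$

The Laplacians $L_t$ of these weights form a right-continuous martingale. We have $L_t=L$ for $t\le\min_ew_eR_e$, and $L_{1/\rho}$ has the law of $\tilde L$.

Let $\mathcal A_t$ be the set of surviving edges with $w_eR_e\le t$. Each has weight $t/R_e$ and is deleted at rate $1/t$.

**The good event.** Let $\phi_t\le1$ be the largest eigenvalue of $I-L^{+/2}L_tL^{+/2}$ on $\mathbf 1^\perp$. We use the following matrix Chernoff bound [15]. If a sum of independent positive semidefinite matrices, each of norm at most $1/\rho$, has mean $I$ in dimension at most $n$, then its smallest eigenvalue is at most $1-s$ with probability at most $ne^{-s^2\rho/2}$, for $s\in(0,1)$.

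Splitting the deterministic edges into small pieces, we obtain $\mathbb P(\phi_{1/\rho}>1/4)\le ne^{-\rho/32}$. By convexity, $(\phi_t-1/4)_+$ is a submartingale, and it is bounded by $3/4$. Doob's inequality shows that

$$\mathcal E=\Big\{\sup_{t\le1/\rho}\phi_t<1/2\Big\}$$

fails with probability at most $3ne^{-\rho/32}$.

**The error.** Let $\sigma$ be the minimum of $1/\rho$ and $\inf\{t:\phi_t\ge1/2\}$. Before time $\sigma$ we have $L_t\succeq L/2$, and Lemma 4 applies because $\rho\ge CK$. Almost surely edges are deleted one at a time, so $L_\sigma\succeq L/4$. The solution $\theta_t$ for $L_t$ is therefore defined for all $t\le\sigma$, and it is bounded by compactness. Put $\Delta_t=\theta_t-\beta$.

Between deletions, differentiating (4) gives $\dot\theta_t=-t^{-1}\sum_{e\in\mathcal A_t}g^e$. There are finitely many edges and the deletion rates are bounded. Dynkin's formula thus gives, for $\psi(t)=\mathbb E\|\Delta_{t\wedge\sigma}\|_2^2$,

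$$\psi(t)=\mathbb E\int_0^{t\wedge\sigma}\frac1s\sum_{e\in\mathcal A_s}\Big(2\langle\Delta_s,d^e-g^e\rangle+\|d^e\|_2^2\Big)\,ds.$$

Write $a_s=\mathbf 1+|\theta_s|$. By Lemma 4 and $K\le\rho$, the integrand is at most

$$2\|\Delta_s\|_2\sqrt{CK\|a_s\|_1}+C\|a_s\|_1\le\rho\|\Delta_s\|_2^2+C\|a_s\|_1.$$

Also $\|a_s\|_1\le2n+\|\beta\|_1+\|\Delta_s\|_2^2$. Consequently,

$$\psi(t)\le C(n+\|\beta\|_1)\,t+C\rho\int_0^t\psi(s)\,ds.$$

Gronwall's inequality yields $\psi(1/\rho)\le C(n+\|\beta\|_1)/\rho$. On $\mathcal E$ we have $\sigma=1/\rho$, which proves the theorem. ∎

## D PROOF OF THEOREM 3

We construct many graphs whose fits are far apart on typical data. We then show that sparse graphs cannot account for all of them.

### D.1 A Family of Graphs

Define $\ell$ by $\pi(-\ell)=\delta$. Then $\ell\ge3$ and $\frac12\log(1/\delta)\le\ell\le\log(1/\delta)$. Set

$$p=1/\ell,\qquad\kappa=10^{-3},\qquad c_1=10^{-6},\qquad D=\lfloor c_1^2\ell/(16\epsilon^2)\rfloor.$$

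Choose $\epsilon_0$ small enough that $D\ge4\ell$. Note that $D\le n^\alpha$ and $\epsilon\ge n^{-1/2}$. Let $h=\lfloor n/(2D+2)\rfloor$, $N=(D+1)h$ and $n'=2N$.

Divide $N$ nodes into $D+1$ blocks of size $h$, and join every two blocks by a perfect matching. The result is $D$-regular, with $M=ND/2$ edges. There are at least $(h/e)^M$ such graphs.

At most $2^Mh^{M/2}$ of them share $M/2$ or more edges with a given one: choose the shared edges, and then one endpoint for each remaining edge. Greedy selection therefore gives a family $\mathcal F$ of adjacency matrices, any two sharing fewer than $M/2$ edges, with

$$\log|\mathcal F|\ge M\log\frac{\sqrt h}{2e}\ge c(1-\alpha)\,nD\log n. \tag{9}$$

For distinct $A,A'\in\mathcal F$, averaging shows that at least $N/3$ nodes each have at least $D/4$ neighbors in $A$ that are not their neighbors in $A'$.

Form $G_A$ from two copies of $A$, with edge weights $\kappa\delta/D$. Join corresponding nodes of the copies by edges of weight $\delta/(2\ell)$. The data are $y=(z,\mathbf 1-z)$, where the $z_i$ are independent Bernoulli$(p)$ variables.

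By symmetry and uniqueness, the solution has the form $(\beta^A,-\beta^A)$, where

$$F(\beta^A)-z+\kappa\delta(I-A/D)\beta^A=0,\qquad F(b)=\pi(b)+\delta b/\ell. \tag{10}$$

The function $F$ is increasing, with $F(-\ell)=0$ and $F(\ell)=1$. Evaluating (10) at the largest and smallest coordinates gives $\|\beta^A\|_\infty\le\ell$. This proves part (a) for every $G_A$.

### D.2 Separation of the Fits

**Lemma 5.** *For distinct $A,A'\in\mathcal F$, we have $\|\beta^A-\beta^{A'}\|_2\ge4\epsilon\sqrt N$, except with probability $q_n=\exp(-\frac14\log^2n)$.*

*Proof.* **Step 1: typical data.** We use a consequence of Finner's inequality [7] and Hoeffding's lemma; see also [8]. Let $X_1,\dots,X_N\in[0,1]$ be functions of independent variables, each variable affecting at most $k$ of them. Then

$$\mathbb P\Big(\Big|\sum_i(X_i-\mathbb EX_i)\Big|\ge tN\Big)\le2e^{-2t^2N/k}. \tag{11}$$

We claim that, except with probability $q_n$, both of the following hold:

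1. $\|Az-Dp\mathbf 1\|_2$ and $\|A'z-Dp\mathbf 1\|_2$ are at most $2\sqrt{NDp}$.
2. At least $N/64$ nodes have $z_i=0$ and $|((A-A')z)_i|\ge\sqrt{Dp}/4$.

For the first, the variables $((Az)_i-Dp)^2/(Dp)$ have mean at most 1. By Bernstein's inequality and $Dp\ge4$, each exceeds $\log^4n$ with probability at most $2\exp(-\frac12\log^2n)$. Truncate at $\log^4n$, rescale, and apply (11) with $k=D$ and $t=\log^{-4}n$. The same applies to $A'$.

For the second, consider one of the $N/3$ nodes identified above. There, $X=((A-A')z)_i$ is a sum of at least $D/4$ independent differences of two Bernoulli variables. Its variance $\nu$ is at least $Dp/4\ge1$, and $\mathbb EX^4\le3\nu^2+\nu\le4\nu^2$. The Paley–Zygmund inequality gives $\mathbb P(X^2\ge\nu/4)\ge9/64$.

Since $X$ is independent of $z_i$, the expected number of qualifying nodes is at least $3N/128$. Apply (11) with $k=2D+1$ and $t=1/128$. As $N/D\ge n^{1-\alpha}/4$, all the failure probabilities sum to at most $q_n$ for large $n$.

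**Step 2: a common approximation.** For $\gamma\in[0,2\ell]$, define $b_0,b_1\in[-\ell,\ell]$ by

$$F(b_0)=\kappa\delta p\gamma,\qquad1-F(b_1)=\kappa\delta(1-p)\gamma.$$

By the intermediate value theorem, we can choose $\gamma$ so that $\gamma=b_1-b_0$. Then $\pi(b_0)\le2\delta$, so $b_0\le-\ell+\log4$. Also $F(b_1)\ge1/2$, so $b_1\ge0$. Thus $\ell/2\le\gamma\le2\ell$, and $s=\gamma\sqrt{p/D}$ satisfies

$$\tfrac12\sqrt{\ell/D}\le s\le1.$$

Put $\beta^0=b_0\mathbf 1+\gamma z$. Substituting it into the left side of (10) gives the residual $\kappa\delta\gamma(p\mathbf 1-Az/D)$. We have $F'\ge\delta/2$ on $[-\ell,\ell]$, and $I-A/D\succeq0$. Hence $u=\beta^A-\beta^0$ satisfies

$$\|u\|_2\le2\kappa\gamma\|Az/D-p\mathbf 1\|_2\le4\kappa s\sqrt N.$$

The same holds for $u'=\beta^{A'}-\beta^0$.

**Step 3: comparison.** Subtract the two instances of (10), and use $(A-A')\mathbf 1=0$:

$$\frac{F(\beta^A)-F(\beta^{A'})}{\delta}+\kappa\Big(I-\frac AD\Big)(\beta^A-\beta^{A'})=\kappa\,\frac{A-A'}{D}(\gamma z+u'). \tag{12}$$

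Let $S$ consist of the nodes in property 2 at which $|u_i|,|u_i'|\le1$. Then $|S|\ge N/64-32\kappa^2N\ge N/100$. On $S$, both solutions are at most $b_0+1$. Below that level, $F'\le2e\delta+\delta/\ell\le6\delta$.

Take Euclidean norms in (12) over the coordinates in $S$. Both $I-A/D$ and $(A-A')/D$ have operator norm at most 2, so

$$7\|\beta^A-\beta^{A'}\|_2\ge\kappa s\sqrt N\Big(\frac1{40}-8\kappa\Big)\ge\frac{\kappa s\sqrt N}{60}.$$

Therefore $\|\beta^A-\beta^{A'}\|_2\ge c_1\sqrt{N\ell/D}\ge4\epsilon\sqrt N$. ∎

### D.3 Rounding the Surrogate

Partition $[0,\infty)$ into a bottom cell $[0,e^{-2n})$, a top cell $[e^n,\infty)$, and middle intervals whose endpoints have ratio at most $1+n^{-5}$. For large $n$, at most $n^7$ cells are needed.

Represent a weighted graph on the $n'$ nodes by a nonnegative vector $v$ indexed by pairs of nodes, with Laplacian $L_v$. Its *signature* records the cell of each entry.

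**Lemma 6.** *Suppose that $v,v'$ have the same signature. Let $\theta,\theta'$ be their logistic solutions for the same data, and assume $\|\theta\|_\infty,\|\theta'\|_\infty\le n$. Then $\|\theta-\theta'\|_\infty\le n^{-2}$, for large $n$.*

*Proof.* Let $v''=\max\{v,v'\}$, let $\bar W$ be the secant matrix, and put $\Gamma=(\bar W+L_{v''})^{-1}$. By (4),

$$\theta-\theta'=\sum_e\Big[(v_e''-v_e)\chi_e^T\theta-(v''_e-v'_e)\chi_e^T\theta'\Big]\Gamma\chi_e.$$

At most one term in each bracket is nonzero. Since $\bar W\succeq e^{-n}I/4$, Lemma 1 gives $\|\Gamma\chi_e\|_\infty\le\min\{1/v''_e,\,8e^n\}$. Summing (4) over a superlevel set of $\theta$ shows that $v_e|\chi_e^T\theta|\le n$, and similarly for $v',\theta'$.

In maximum norm, a pair therefore contributes at most $16ne^{-n}$ in the bottom cell, $2n^{-4}$ in a middle cell, and $ne^{-n}$ in the top cell. There are at most $n^2/2$ pairs. ∎

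### D.4 Counting

For a signature $\varsigma$, let $E(A,\varsigma)$ be the set of $z$ for which some vector with signature $\varsigma$ has a solution within distance $\epsilon\sqrt{n'}$ of the solution on $G_A$. Any such solution has maximum norm at most $\ell+\sqrt n\le n$.

If $z\in E(A,\varsigma)\cap E(A',\varsigma)$, Lemma 6 places the fits on $G_A$ and $G_{A'}$ within $(2\epsilon+n^{-2})\sqrt{n'}<4\epsilon\sqrt{n'}$ of each other. Lemma 5 then gives

$$\mathbb P\big(E(A,\varsigma)\cap E(A',\varsigma)\big)\le q_n\qquad\text{for }A\ne A'.$$

Say that $\varsigma$ *serves* $A$ if $\mathbb P(E(A,\varsigma))\ge n^{-10}$. A signature serves fewer than $2n^{10}$ members of $\mathcal F$. Otherwise, Bonferroni's inequality would give $1\ge2-2n^{20}q_n$, which is false for large $n$.

Now suppose that every $G_A$ has a surrogate with at most $m$ edges for which the probability in part (b) is at least $1/n$. As $\lambda'$ increases, each scaled weight $2\lambda'\tilde w_e$ moves monotonically through the cells. The surrogate thus passes through at most $n^9$ signatures, and one of them serves $A$.

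Graphs with at most $m$ edges have at most $n^{10m}$ signatures in total. Hence

$$|\mathcal F|\le2n^{10}\cdot n^{10m}.$$

Comparing with (9),

$$m\ge c(1-\alpha)\,nD\ge c(1-\alpha)\,\frac{n\log(1/\delta)}{\epsilon^2}.$$

With a smaller constant in the statement of the theorem, some $G_A$ must therefore satisfy part (b). ∎
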